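# SADDLE POINTS AS LIMITS OF THE RIEMANNIAN GRADIENT SAMPLING ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Riemannian gradient sampling algorithm of Hosseini and Uschmajew has Clarke stationary cluster points, whatever factors $\theta_\varepsilon$ and $\theta_\delta$ are used to reduce the sampling radius and the stationarity tolerance. We ask whether saddle points can be excluded. Write $\theta_\varepsilon=\theta_\delta^{\,p}$. For $p>5$ and any values of the other parameters, we construct a maximum of three cubic polynomials on $\mathbb R^4$ with a nondegenerate saddle point to which the algorithm converges almost surely from an open set of starting points. With an additional nonsmooth term of third order, this happens for every $p>2$. For saddle points with such terms allowed, the exponent $2$ is sharp: if $p<2$, they are almost surely not limits, from any starting point, unless an iterate hits them exactly. The last result holds on manifolds with a $C^1$ vector transport and no short retraction loops, and for $p=1$ it needs a small initial tolerance. Throughout, the correction applied at nondifferentiable trial points is taken to be small.

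**Key words.** Riemannian optimization, gradient sampling, saddle points, finite max functions

**AMS subject classifications.** 49J52, 65K05, 90C26

## 1. Introduction.

Let $f$ be a locally Lipschitz function on a complete Riemannian manifold $M$. The gradient sampling (GS) algorithm for the problem

$$\min f(x),\quad x\in M,$$

draws gradients at random points within distance $\varepsilon$ of the iterate. It then searches along the negative of the shortest vector in their convex hull. When this vector is shorter than a tolerance $\delta$, the numbers $\varepsilon$ and $\delta$ are multiplied by $\theta_\varepsilon$ and $\theta_\delta$. The method is due to Burke, Lewis, and Overton [3], and its analysis was refined by Kiwiel [10]; see [2] for a survey. Hosseini and Uschmajew [9] extended it to manifolds. They proved that cluster points are almost surely Clarke stationary for all $\theta_\varepsilon,\theta_\delta\in(0,1)$.

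For several other methods more is known. Randomly initialized gradient descent avoids smooth strict saddles [11]. Davis and Drusvyatskiy [4] introduced a nonsmooth counterpart, the active strict saddle, and showed that proximal methods avoid it. Under further regularity conditions, so does the subgradient method with added noise [1, 5]. A different, nonregular kind of critical point can trap the noisy subgradient method [12]. The local analyses of GS that we know [7, 8] concern minimizers. Since GS is random and decreases $f$ monotonically, one might expect it to avoid all nondegenerate saddles.

We show that this depends on the exponent $p$ in $\theta_\varepsilon=\theta_\delta^{\,p}$, which plays no role in [9]. For $p>5$, Theorem 4.3 gives a maximum of three cubic polynomials on $\mathbb R^4$ whose saddle attracts an open set of starting points with probability one. The active gradients are affinely independent, the multipliers are positive, and the reduced Hessian is $\operatorname{diag}(2,-2)$.

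The trap is created by the algorithm. A step along the curved ridge of nondifferentiability leaves the ridge, on a side determined by the sign of the unstable coordinate. The steps that return to the ridge then push this coordinate back toward zero. After adding a nonsmooth term of third order, we obtain a trap for every $p>2$. This variant uses the observation of [4] that an additional kink can steer a descent method into a saddle.

Theorem 5.6 is a converse for $p<2$. It excludes convergence to the nondegenerate saddles of Definition 2.1, a class containing both examples, without added noise or random initialization. Its restrictions are those listed in the abstract. It covers the regime $\theta_\varepsilon=\theta_\delta$, $\delta_0\ll\varepsilon_0$ used for the experiments in [9]. Our distinction between steps toward and along the ridge follows the local analyses [6, 8].

Section 2 defines the saddles under study, and section 3 recalls the algorithm. The examples are constructed in section 4, and the converse is proved in section 5.

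## 2. Preliminaries.

*Standing assumptions.* We work under the hypotheses of [9], with $n=\dim M\ge2$. The smooth retraction $R$ has positive injectivity radius $\iota(M)$ and satisfies $\operatorname{dist}(R_x(\xi),x)\le\kappa\|\xi\|$. The vector transport $\mathcal T_\xi\colon T_xM\to T_{R_x(\xi)}M$ is continuous and isometric. It is also locking, that is, $\mathcal T_\xi\xi$ is a positive multiple of $dR_x(\xi)\xi$. For $x'=R_x(\xi)$ with $\xi$ in the domain of injectivity, we write $\mathcal T_{x\leftarrow x'}=\mathcal T_\xi^{-1}$. The function $f$ is locally Lipschitz, and is $C^1$ on an open set $D$ of full measure.

*Saddle points.* Suppose that near $\bar x$ the transport is $C^1$ and

$$f=\max\{f_0,\dots,f_k\}+e,\qquad 0\le k<n. \tag{2.1}$$

Here the *pieces* $f_i$ are $C^3$ with $f_i(\bar x)=f(\bar x)$, and $e$ has Lipschitz constant $O(\rho^2)$ on $B(\bar x,\rho)$ as $\rho\to0$.

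Put $a_i=\operatorname{grad}f_i(\bar x)$ and $Y=\{a_0,\dots,a_k\}^\perp$. Let $K_i$ be the derivative at $\xi=0$ of $\mathcal T_\xi^{-1}\operatorname{grad}f_i(R_{\bar x}(\xi))$. For parallel transport this is the Riemannian Hessian of $f_i$. Let $H_i\colon Y\to Y$ be $K_i$ followed by orthogonal projection onto $Y$.

**Definition 2.1.** The point $\bar x$ is a *nondegenerate saddle* if

(i) the $a_i$ are affinely independent, and $\sum\lambda_ia_i=0$ with $\lambda_i>0$ and $\sum\lambda_i=1$;

(ii) $H=\sum\lambda_iH_i$ is nonsingular and has a negative eigenvalue;

(iii) in case $k\ge1$, each $H_i$ is nonsingular and each functional $\langle K_i\,\cdot\,,a_i\rangle$ is nonzero on $Y$.

The operator $H$ is the reduced Hessian of $L=\sum\lambda_if_i$. It is symmetric and independent of $\mathcal T$, because $\operatorname{grad}L(\bar x)=0$. If $e=0$, then $\bar x$ is an active strict saddle in the sense of [4]. At a point of $D$ near $\bar x$ exactly one piece is active, since $e$ is too flat to cancel a kink.

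*A zero-one law.* Let $\mathcal F_\ell$ describe the history of the algorithm before iteration $\ell$.

**Lemma 2.2.** *Let $A_\ell\in\mathcal F_\ell$. Almost surely on the event that only finitely many $A_\ell$ occur, $\mathbb P(\bigcup_{j\ge\ell}A_j\mid\mathcal F_\ell)\to0$.*

*Proof.* For fixed $N\le\ell$ this probability is at most $\mathbb P(\bigcup_{j\ge N}A_j\mid\mathcal F_\ell)$. By Lévy's upward theorem [13], the latter converges almost surely to the indicator of $\bigcup_{j\ge N}A_j$. ∎

## 3. Gradient sampling algorithm.

The parameters are $\beta,\gamma,\theta_\varepsilon,\theta_\delta\in(0,1)$, $m\ge n+1$, $\delta_0>0$, and $0<\varepsilon_0<\iota(M)$. The stopping tolerances are zero, and $x_0\in D$. One iteration from the state $(x,\varepsilon,\delta)$ is as follows.

**Algorithm 1** [9].

1. Draw $x^1,\dots,x^m$ independently and uniformly from $B(x,\varepsilon)$.
2. Let $w$ be the shortest vector in the convex hull of $\operatorname{grad}f(x)$ and the vectors $\mathcal T_{x\leftarrow x^j}\operatorname{grad}f(x^j)$.
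3. If $\|w\|\le\delta$, keep $x$ and replace $(\varepsilon,\delta)$ by $(\theta_\varepsilon\varepsilon,\theta_\delta\delta)$.
4. Otherwise put $g=-w/\|w\|$ and take the largest $t\in\{1,\gamma,\gamma^2,\dots\}$ with $f(R_x(tg))<f(x)-\beta t\|w\|$. Move to $x_+=R_x(tg)$. If this point is not in $D$, move instead to a point of $D$ that satisfies the same inequality and lies within $\kappa t\min\{1,\varepsilon^2\}$ of it.

In [9] the correction in step 4 may have length up to $\kappa t$. Our rule is one admissible way to make that choice.

**Theorem 3.1** [9, Theorem 4.4]. *With probability one, either $f(x_\ell)\to-\infty$, or $\varepsilon_\ell,\delta_\ell\to0$ and all cluster points of $(x_\ell)$ are Clarke stationary.*

We call an iteration *null* if it ends in step 3, and a *step* otherwise. For a function (2.1), an iteration is *full* if every piece is active at one of $x,x^1,\dots,x^m$, and *partial* otherwise. We write $\alpha=t/\|w\|$ and

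$$p=\log\theta_\varepsilon/\log\theta_\delta,$$

so that $\varepsilon_\ell/\delta_\ell^{\,p}$ is constant. We often use that $\langle v,g\rangle\le-\|w\|$ on the convex hull, with equality for each vector that has positive weight in $w$.

## 4. Convergence to a saddle point.

Let $M=\mathbb R^4$, with $R_x(\xi)=x+\xi$ and the identity as transport. For $x=(s,u,x_3,x_4)$ and $\chi\in\{0,1\}$ define

$$V=x_3+\Gamma s^2,\qquad U=x_4+u(s-V),\qquad h=\max\{V+bU,\;V-bU,\;-qV\},$$

$$F_\chi=s^2-u^2+\tfrac14sV+h+8\chi s^2|u|. \tag{4.1}$$

Here $q=2\gamma/(1-\gamma)$, the number $b\in(0,1)$ will be small, and $\Gamma=\gamma^{-j}/\sqrt{1+b^2}$ for a large integer $j$. The function $h$ is comparable to $|V|+|U|$, and $h\ge\min\{1,q\}|V|$. Let $D$ be the set where a single term attains the maximum and, if $\chi=1$, where also $u\ne0$.

The pieces correspond to the vertices $(A,B)\in\{(1,b),(1,-b),(-q,0)\}$ of a triangle with the origin in its interior. Where the piece $(A,B)$ is active,

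$$\nabla F_\chi=\big(2s+\tfrac14V+16\chi s|u|,\,-2u+8\chi s^2\operatorname{sgn}u,\,0,\,0\big)+\big(A+\tfrac s4\big)\nabla V+B\nabla U, \tag{4.2}$$

with $\nabla V=(2\Gamma s,0,1,0)$ and $\nabla U=(u-2\Gamma su,\,s-V,\,-u,\,1)$.

At $\bar x=0$ we have $a_i=(0,0,A,B)$, the space $Y$ is the $(s,u)$-plane, and

$$H_i=\begin{pmatrix}2+2\Gamma A&B\\B&-2\end{pmatrix},\qquad H=\begin{pmatrix}2&0\\0&-2\end{pmatrix},\qquad\langle K_i(1,0,0,0),a_i\rangle=\frac A4.$$

Thus for $\Gamma>1/q$ the origin is a nondegenerate saddle, with $e=8\chi s^2|u|$.

We assume $p>2$ and study states with

$$0<s<2s_0,\qquad|u|\le2s^2,\qquad h\le2s^2,\qquad\varepsilon\le s^p. \tag{4.3}$$

The constants are chosen in the order $b,\Gamma,s_0$. Implied constants in this section may depend on $b$ and $\Gamma$ but not on $s_0$, and $o(\cdot)$ refers to $s_0\to0$. The symbol $\Delta$ denotes the change in one step. Corrections have length $O(t\varepsilon^2)$ and are absorbed in the error terms.

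**Lemma 4.1.** *Assume (4.3) at a partial step. Every step length satisfying the Armijo inequality changes $s$ and $u$ by $O(ts)$ and decreases $h$ by at least $c_1bt$, where $c_1>0$ depends only on $\beta$ and $\gamma$. If $\chi=0$, then $\tilde u=u-sx_4$ satisfies*

$$\Delta\tilde u=-V\Delta x_4+O\big(t(s^3+|u|+\varepsilon)\big). \tag{4.4}$$

*Proof.* By (4.2), $(w_3,w_4)$ lies within $O(s)$ of an edge of the triangle. Hence $\|w\|\ge cb$, with $c$ depending only on $q$. The first two components of $w$, and so of $g$, are $O(s)$. For all $t\le1$, therefore, $s$, $u$, and $F_\chi-h$ change by $O(ts)$. The Armijo inequality gives the decrease of $h$.

For $\chi=0$, formula (4.2) gives $w_u-(s-V)w_4=-2u+O(\varepsilon)$. Insert this into $\Delta\tilde u=\Delta u-s\Delta x_4-(x_4+\Delta x_4)\Delta s$. Since $x_4=O(s^2)$ before and after the step, (4.4) follows. ∎

Consequently, consecutive partial steps that start with $h=h_0$ have total length at most $h_0/(c_1b)$, and

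$$\sum|V\Delta x_4|\le C_1h_0^2/b, \tag{4.5}$$

where $C_1$ depends only on $\beta$ and $\gamma$. We now fix $b$ so small that

$$1-b^2>\beta(1+b^2),\qquad C_1b^2\le1/8. \tag{4.6}$$

**Lemma 4.2.** *Assume (4.3) at a full iteration. Then $\|w\|=(2+o(1))s$. If the iteration is a step, then $\gamma\alpha_1/2\le\alpha\le2\alpha_1$, where $\alpha_1=(1-\beta)/(1+\Gamma)$, and*

$$s_+=(1-2\alpha+o(1))s,\qquad V_+=(1+o(1))\Gamma t^2,\qquad U_+=o(s^2),$$

$$u_+=(1+2\alpha)u-8\chi\alpha\sigma s^2+o(s^2).$$

*Here $|\sigma|\le1$, and $\sigma=\operatorname{sgn}u$ if $|u|>\varepsilon$. If $\chi=0$, $p>5$, and $u=O(s^4)$, then more precisely*

$$u_+=(1+2\alpha)u+o(s^5),\qquad U_+=-2\alpha tu+o(s^5). \tag{4.7}$$

*Proof.* All pieces are active within distance $\varepsilon$, so $V,U=O(\varepsilon)$. The convex hull contains a vector of norm $O(s)$. Hence $w=O(s)$, and each piece has positive weight in $w$. From (4.2),

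$$w_s=(2+o(1))s,\qquad w_u=-2u+8\chi\sigma s^2+(s-V)w_4+O(\varepsilon). \tag{4.8}$$

In particular, $g_u=O(s)$. Subtracting the equalities $\langle v,g\rangle=-\|w\|$ for vectors of the three pieces gives

$$\langle\nabla V,g\rangle,\ \langle\nabla U,g\rangle=O(\varepsilon+\chi s^3). \tag{4.9}$$

Thus $w_3,w_4=O(s^2)$, which gives the formula for $\|w\|$ and $g_s=-1+o(1)$.

For any trial length $t\le1$ we have the identities

$$\Delta V=t\langle\nabla V,g\rangle+\Gamma(\Delta s)^2,\qquad\Delta U=t\langle\nabla U,g\rangle+\Delta u(\Delta s-\Delta V)-\Gamma u(\Delta s)^2. \tag{4.10}$$

They imply

$$F_\chi(x+tg)-F_\chi(x)=-2st+t^2+\Gamma t^2\big(1+\tfrac14(s-t)\big)+o(s^2+t^2).$$

An accepted length is therefore $O(s)$. For such lengths the Armijo inequality reads $(1+\Gamma)t^2<2(1-\beta)st+o(s^2)$. This gives the bounds on $\alpha$. The formulas for the new point follow from (4.8)–(4.10).

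Under the last set of assumptions, (4.9) gives $w_4=O(s(|u|+|w_u|+\varepsilon))$. Hence $w_u=-2u+o(s^5)$ by (4.8), and (4.10) yields (4.7). ∎

**Theorem 4.3.** *Fix any parameters of Algorithm 1. Let $\chi=0$ and $p>5$, or let $\chi=1$ and $p>2$. There are $b,\Gamma,\varrho>0$ and a nonempty open set of starting points from which the algorithm, applied to $f=\varrho F_\chi$, converges to the saddle $0$ with probability one.*

*Proof.* Start in the open set of points of $D$ with $s_0/2<s<s_0$ and $|u|,|V|,|U|<s_0^6$.

Running the algorithm on $\varrho F_\chi$ is the same as running it on $F_\chi$ with $\delta_0/\varrho$ in place of $\delta_0$. We choose $\varrho$ last, and may thus take $f=F_\chi$ and $\varepsilon=\Lambda\delta^p$ with $\Lambda$ as small as we please. Iterations are null until $\delta<\|\nabla F_\chi(x_0)\|\le q+2$. For small $\Lambda$ we then have $\varepsilon\le(s_0/4)^p$, so (4.3) holds.

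Put $r=4$ if $\chi=0$ and $r=2$ if $\chi=1$. For a constant $K$ specified below, we prove by induction that (4.3) persists and that

$$|u|\le Ks^r\quad\text{before every full step.} \tag{4.11}$$

The partial steps before the first full step have total length $O(s_0^6)$, which starts the induction.

Consider a full step from a point with coordinates $s,u$, and put $V_1=\Gamma t^2$. By Lemma 4.2,

$$\tfrac12\gamma^2\Gamma\alpha_1^2s^2\le V_1\le20\Gamma\alpha_1^2s^2. \tag{4.12}$$

Take $\Gamma$ so large that $\alpha\le1/40$ and $V_1\le s^2$. The subsequent partial steps have total length $O(s^2)$, decrease $h$, and change $s$ and $u$ by $O(s^3)$. Moreover, $\delta<\|w\|\le3s$ gives $\varepsilon\le(s/2)^p$ if $\Lambda\le6^{-p}$. Together with Lemma 4.2 and (4.11), these facts preserve (4.3) up to the next full step. Denote the coordinates there by $s',u'$. Then $s'=(1-2\alpha+o(1))s$.

*Case $\chi=1$.* Let $K=1$. We have $u'=(1+2\alpha)u-8\alpha\sigma s^2+o(s^2)$. If $|u|\le s^2/4$, then $|u'|\le s^2/2$. Otherwise $\sigma=\operatorname{sgn}u$, and $|u'|\le(1-6\alpha+o(1))s^2$. Both bounds are smaller than $(s')^2$.

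*Case $\chi=0$.* Both immediately after the full step and at the next one we have $x_4=O(s^4)$, and hence $\tilde u=u+O(s^5)$. In between, $u=O(s^3)$. So (4.4), (4.5), and (4.7) give

$$u'=(1+2\alpha)u-\Phi+o(s^4),\qquad\Phi=\sum V\Delta x_4,\qquad|\Phi|\le2C_1V_1^2/b,$$

where the sum runs over the intervening partial steps. By (4.12) there are $k_1,k_2>0$, with $k_2/k_1$ independent of $\Gamma$, such that

$$bV_1^2/2\ge k_1s^4,\qquad2C_1V_1^2/b\le k_2s^4.$$

Let $K=4k_2$. If $|u|\le Ks^4/4$, then $|u'|\le0.6Ks^4<K(s')^4$.

Suppose now that $|u|>Ks^4/4$. By the symmetry $(u,x_4)\mapsto(-u,-x_4)$ we may assume $u>0$. By (4.7), $U_+$ is negative and of order $s^5$, while $\varepsilon=o(s^5)$. The whole next sampling ball therefore lies in the piece $(1,-b)$. The next iteration is a step with direction

$$g=(0,0,-1,b)/\sqrt{1+b^2}+O(s).$$

By the choice of $\Gamma$, the number $\tau=\sqrt{1+b^2}\,V_1$ is a power of $\gamma$. A step of length $\tau$ leads to $V=o(V_1)$ and $h=(b^2+o(1))V_1$. It satisfies the Armijo inequality by (4.6). A length of at least $\tau/\gamma$ leads to

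$$h\ge q(\gamma^{-1}-1-o(1))V_1=(2-o(1))V_1,$$

and is rejected by Lemma 4.1. So the length $\tau$ is selected.

This step contributes $(b+o(1))V_1^2$ to $\Phi$. By (4.5) and (4.6), the later partial steps contribute at most $bV_1^2/4$ in absolute value. Thus $k_1s^4\le\Phi\le Ks^4/4$, and

$$|u'|\le\big((1+2\alpha)K-k_1+o(1)\big)s^4.$$

For large $\Gamma$ we have $20\alpha K\le k_1$. Since $(1-2\alpha)^4\ge1-8\alpha$, it follows that $|u'|<K(s')^4$. This completes the induction.

The iterates are bounded, so $\delta_\ell\to0$ almost surely by Theorem 3.1. If there were only finitely many full steps, then $s$ would stay bounded away from zero. So would $\|w\|$, by Lemma 4.2 and the proof of Lemma 4.1, which contradicts $\delta_\ell\to0$. Hence $s\to0$, and (4.3) gives $x_\ell\to0$. ∎

The proof uses $f$ only on a bounded set. Modifying it outside this set gives examples with compact sublevel sets.

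## 5. Avoidance result.

We return to a general manifold.

**Assumption 5.1.** The point $\bar x$ is a nondegenerate saddle, so in particular $\mathcal T$ is $C^1$ near $\bar x$. Moreover, $R_{\bar x}(\xi)\ne\bar x$ for $0<\|\xi\|\le1$, and $p<2$.

Let $\mathcal E$ be the event that $x_\ell\to\bar x$ and $x_\ell\ne\bar x$ for all $\ell$. Almost surely on $\mathcal E$ we have $\varepsilon_\ell,\delta_\ell\to0$ and $f(x_\ell)\ge f(\bar x)$. The condition on $R$ shows that the step lengths also tend to zero.

Use normal coordinates $x=(y,z)\in Y\times Y^\perp$ at $\bar x$, with Euclidean norm $|\cdot|$. Split $y=(s,u)$ according to the positive and negative eigenspaces of $H$. Put

$$d_i=\max_jf_j-f_i,\qquad d=\sum\lambda_id_i,\qquad E=f-f(\bar x).$$

Affine independence and Taylor expansion of $f=L+d+e$ give

$$|z|=O(d+|y|^2),\qquad E=d+\tfrac12\langle Hy,y\rangle+o(d+|y|^2). \tag{5.1}$$

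In particular,

$$d+|z|+|x|^2=O(E+|u|^2)\quad\text{if }E\ge0. \tag{5.2}$$

A sample $x+\varepsilon\zeta$ at which $f_i$ is active contributes the vector

$$\operatorname{grad}f_i(x)+\varepsilon K_i\zeta+o(\varepsilon)+O(|x|^2). \tag{5.3}$$

The current gradient is the case $\zeta=0$. Below, $c$ denotes positive constants.

**Lemma 5.2.** *Let $x$, $\varepsilon$, and $t$ be small.*

(a) *In a partial iteration, $\|w\|\ge c$. A partial step decreases $d$ by at least $ct$ and changes $y$ by $O(t(|x|+\varepsilon+t))$.*

(b) *In a full iteration, $w=O(|x|+\varepsilon)$. Let $\zeta_i$ be the mean of the offsets $\zeta$ belonging to piece $i$, weighted as in $w$. Up to errors $o(\varepsilon)+O(|z|+|x|^2)$,*

$$w_y=Hy+\varepsilon\sum\lambda_i(K_i\zeta_i)_y,\qquad\langle\operatorname{grad}f_i(x),g\rangle=-\|w\|-\varepsilon\langle K_i\zeta_i,g\rangle. \tag{5.4}$$

*Also $g_z=O(|x|+\varepsilon)$. Statements about $g$ assume $w\ne0$. All of this remains true without the current gradient if every piece is sampled. A full step with $E_+\ge0$ satisfies*

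$$u_+=u-\alpha\big(w_u+O(E+\varepsilon^2)\big). \tag{5.5}$$

*Proof.* In (a), $w$ is close to a proper face of $\operatorname{conv}\{a_i\}$, and $w_y=O(|x|+\varepsilon)$. The function $f$ decreases by at least $ct$, while $L+e$ changes by $o(t)$.

In (b), combining the pieces with weights $\lambda_i$ gives a vector of norm $O(|x|+\varepsilon)$. By affine independence, the weights of the pieces in $w$ are then $\lambda_i+O(|x|+\varepsilon)>0$. Now (5.4) follows from (5.3).

For $k\ge1$, the $z$-projection of the convex hull contains a fixed ball around zero. Applying $\langle v,g\rangle\le0$ with $v_z=cg_z/|g_z|$ bounds $g_z$. Finally, the retraction contributes $O(t^2)$ to $u_+$, and $t^2=\alpha t\|w\|\le\alpha E/\beta$. ∎

**Lemma 5.3.** *There is a constant $C$ such that, almost surely on $\mathcal E$ and for all large $\ell$,*

$$0\le E\le C\varepsilon,\qquad|u|\le C\varepsilon, \tag{5.6}$$

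*and $|y|\le C\max\{\varepsilon,\delta\}$ at null iterations.*

*Proof.* A late null iteration is full, so $d=O(\varepsilon)$. By (5.1) and (5.4), $y=O(\varepsilon+\delta)$. Since $\delta^2=o(\varepsilon)$, this gives $E=O(\varepsilon)$. By monotonicity the last bound holds at all late iterations.

Let $\nu>0$ be the smallest modulus of a negative eigenvalue of $H$. By (5.2), (5.4), and (5.5), a full step satisfies

$$|u_+|\ge(1+\alpha\nu)|u|-\alpha\,O(\varepsilon+|u|^2).$$

It does not decrease $|u|$ if $|u|\ge C'\varepsilon$, for a suitable constant $C'$. A partial step changes $u$ by $o(t)$, which is less than the decrease of $E$. So once $|u|-E\ge C'\varepsilon$, the quantity $|u|-E$ never decreases again. This is incompatible with $x_\ell\to\bar x$. ∎

*Forcing.* Fix a small $\rho>0$. Call a state *regular* if (5.6) holds and $|x|$, $\varepsilon$, $\delta$, and the last step length are at most $\rho$. Regular states have $|x|^2=O(\varepsilon)$. A step between two of them has length $o(1)$ as $\varepsilon\to0$.

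We say that a property $\mathcal Q$ can be *forced* from a property $\mathcal P$ if there are $N$ and $\pi>0$ for which the following holds. From any regular state with $\mathcal P$ and sufficiently small $\varepsilon$, with probability at least $\pi$, a state that is irregular or has $\mathcal Q$ is reached within $N$ iterations.

By Lemmas 2.2 and 5.3, almost surely on $\mathcal E$, if $\mathcal P$ then occurs infinitely often, so does $\mathcal Q$. If irregularity itself can be forced, $\mathcal P$ occurs only finitely often. In proving such statements we may assume that all states encountered are regular.

**Lemma 5.4.** *Fix a small $\eta>0$, and consider regular states with sufficiently small $\varepsilon$.*

(a) *Suppose $d_i\le\eta\varepsilon$ and $P\in Y$, $|P|\le1/4$. With probability bounded below in terms of $\eta$, a sample belongs to piece $i$ and has offset $\zeta=P+O(\eta)$.*

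(b) *One can force $d\le\eta\varepsilon$ by partial steps that change $y$ by $o(\varepsilon)$ in total.*

*Proof.* For $k=0$ both claims are clear. Otherwise choose $n_i\in Y^\perp$ with $\langle a_i-a_j,n_i\rangle\ge3$ for $j\ne i$. Piece $i$ is active at all offsets in a ball of radius $c\eta$ around $P+\eta n_i$. This proves (a).

For (b), fix a small $\eta_0$. Omit one piece with largest $d_i$, and all pieces with $d_i>\eta_0\varepsilon$. By (a), with probability bounded below, exactly the remaining pieces are sampled. These have slope at most $-\|w\|+o(1)$ along $g$, and the omitted ones have $d_i\ge\min\{d,\eta_0\varepsilon\}$. Therefore

$$t\ge c\min\{d,\varepsilon\}. \tag{5.7}$$

Since $d=O(\varepsilon)$, Lemma 5.2(a) shows that boundedly many such steps suffice. ∎

If $E=O(\eta\varepsilon)$, then (5.2) and part (a) let us *prescribe* one offset $P_i$ for all samples of piece $i$, with every piece sampled. The errors in (5.3) and (5.4) are then $O(\eta\varepsilon)$.

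**Lemma 5.5.** *For each $b>0$ there is $\eta>0$ such that irregularity can be forced from $|y|\ge b\max\{\varepsilon,\delta\}$ and $E\le\eta\varepsilon$.*

*Proof.* We choose constants $b\gg b_1\gg b_2\gg\eta$. The number of iterations will not depend on $\eta$, so $E=O(\eta\varepsilon)$ throughout.

All iterations will be full, with offsets small compared with $|y|/\varepsilon$. By (5.4), $\|w\|$ is then comparable to $|y|$, and each piece has slope at most $-(1+\beta)\|w\|/2$. All $t\le c\|w\|$ satisfy the Armijo inequality. Hence each step has $\alpha\ge\alpha_0$ for a fixed $\alpha_0>0$.

First we force $|u|\ge b_2\varepsilon$. Suppose this fails, and let $v$ be a unit vector in the negative eigenspace of $H$.

If $k\ge1$, choose an inactive piece $i$ and prescribe $\lambda_iH_iP_i=-b_1v$, with all other offsets zero.

If $k=0$, put $\hat G=Hy/|Hy|$ and prescribe $HP_0=-b_1(v+\hat G)$. Here $\hat G_u=O(b_2/b)$. The shortest vector $w'$ in the hull of the sampled gradients is nearly parallel to $\hat G$. Thus $\langle\operatorname{grad}f(x)-w',w'\rangle>0$, and $w=w'$.

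In both cases $|w_u|\ge b_1\varepsilon/2$. If a step is taken, (5.5) gives

$$|u_+|\ge(\alpha_0b_1/4-b_2)\varepsilon\ge b_2\varepsilon.$$

If the iteration is null, we repeat. This happens boundedly often, because $\|w\|$ stays comparable to $|y|$ while $\delta$ decreases geometrically.

From now on prescribe zero offsets. A null iteration multiplies $|u|/\varepsilon$ by $1/\theta_\varepsilon$. By (5.4) and (5.5), a step multiplies it by at least $1+\alpha_0\nu/2$. After boundedly many iterations (5.6) fails. ∎

**Theorem 5.6.** *Let Assumption 5.1 hold. If $p=1$, assume also that $\delta_0/\varepsilon_0$ is below a positive constant depending on $f,\bar x,R,\mathcal T$, and $\gamma$. Then $\mathbb P(\mathcal E)=0$ for every starting point. If $k\ge1$, the probability of convergence to $\bar x$ is zero.*

*Proof.* The last sentence follows from the preceding one, since $\bar x\notin D$ when $k\ge1$.

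Consider states with $b\le|y|/\max\{\varepsilon,\delta\}\le C$. They have $|y|^2=o(\varepsilon)$. By Lemma 5.4(b) and (5.1) we can force $E\le\eta\varepsilon$, and then irregularity by Lemma 5.5. Letting $b$ run through a null sequence, we conclude that almost surely on $\mathcal E$,

$$y=o(\max\{\varepsilon,\delta\})\quad\text{along the null iterations.} \tag{5.8}$$

It remains to exclude this behavior.

*Case 1: $1<p<2$.* The partial steps after a late null iteration change $y$ by $o(\varepsilon)$. At the next full iteration we thus have $w=o(\delta)$, so it is null as well. Eventually all steps are partial. If $k=0$, the iterates are eventually constant, which is impossible on $\mathcal E$.

Let $k\ge1$. By Lemma 5.2(a), the steps from iteration $\ell$ on have total length $O(d_\ell)$, and each changes $y$ by $O(t(|y|+\varepsilon))$. Since $y\to0$, there is a constant $C_2$ such that eventually

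$$|y|\le C_2d\varepsilon. \tag{5.9}$$

We force a violation of (5.9). First force $d\le\eta\varepsilon$, so that $x=O(\eta\varepsilon)$. Then sample all pieces except one with largest $d_i$. By (5.7) and Lemma 5.2(a), the step length is comparable to $d>0$. It therefore has boundedly many possible values.

Let $w^\circ=\sum\mu_ia_i$ be the shortest vector in the hull of the retained $a_i$. The weights of the pieces in $w$ are $\mu_i+o(1)$. If some inactive piece $i$ has $\mu_i>0$, fix any $P\in Y$ with $|P|=1/4$. Otherwise let $i$ be the active piece, so that $w^\circ=a_i$, and use Definition 2.1(iii) to choose such a $P$ with $\langle K_iP,a_i\rangle<0$.

Prescribe $P_i=\tau P$ with $\tau\in[1/2,1]$, and zero for the other offsets. In the second situation the current gradient has a larger inner product with $w$ than the samples of its piece, so it has no weight. In both situations,

$$y_+=y-\frac{t\varepsilon\tau\mu_i}{|w^\circ|}H_iP+O(\eta d\varepsilon).$$

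For each possible $t$, the main term has norm below $2c_2d\varepsilon$ only for $\tau$ in an interval of length $O(c_2)$. For a small $c_2$ independent of $\eta$, some $\tau$ avoids all these intervals. This gives $|y_+|\ge c_2d\varepsilon$ and $d_+\le d$.

Now sample all pieces $N$ times, where $C_2\theta_\varepsilon^N<c_2$. This is possible if $\eta$ is small. These iterations are null, because $w=O(\varepsilon)=o(\delta)$. After them (5.9) fails.

*Case 2: $p\le1$ and $k\ge1$.* By (5.8) and Lemma 5.4(b), it suffices to force irregularity from $|y|,E=O(\eta\varepsilon)$.

Let $v$ be a unit eigenvector of $H$ with eigenvalue $-2\sigma<0$. Put

$$Q_i=\tfrac12\tfrac{d^2}{dt^2}f_i(R_{\bar x}(tv))\big|_{t=0},\qquad\text{so that}\quad\sum\lambda_iQ_i=-\sigma.$$

We first show that the slopes of the pieces can be prescribed. Take small numbers $b_i$ with $\sum\lambda_ib_i=0$, and a fixed small $\omega>0$ such that $b_i\ge2\omega$ for the active piece. Prescribe $H_iP_i=(b_i-\omega)v$, and put $\eta'=\eta+|y|/\varepsilon$. Without the current gradient, Lemma 5.2(b) gives

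$$\|w\|=\varepsilon(\omega+O(\eta')),\qquad g=v+O(\eta'),\qquad\langle\operatorname{grad}f_i(x),g\rangle=-\varepsilon(b_i+O(\eta')).$$

For small $\eta'$ we have $\langle\operatorname{grad}f(x),g\rangle<-\|w\|$, so including the current gradient does not change $w$. The iteration is a step if $\delta/\varepsilon<\omega/2$. This holds eventually for $p<1$, and it is our smallness assumption for $p=1$. For $0<\tau\le1$,

$$f_i(R_x(\varepsilon\tau g))-f_i(x)=\varepsilon^2\tau\big(-b_i+\tau Q_i+O(\eta')\big), \tag{5.10}$$

while $e$ changes by $o(\varepsilon^2\tau)$. Let $j$ be an index with largest $Q_j$.

Suppose first that piece $j$ is active. Fix a small $\tau_1$, and take $\tau\in(\gamma\tau_1,\tau_1]$ such that $\varepsilon\tau$ is a power of $\gamma$. Set

$$b_i=\tau\Big(Q_i+\frac\sigma2\Big)\quad(i\ne j),\qquad b_j=\tau\Big(Q_j+\frac\sigma2+\frac{\sigma}{2\lambda_j}\Big).$$

Then $\sum\lambda_ib_i=0$, and $b_j\ge\tau\sigma(\lambda_j^{-1}-1)/2>0$. By (5.10), the length $\varepsilon\tau$ decreases every piece by at least $\varepsilon^2\tau^2\sigma/3$ if $\eta'$ is small. It satisfies the Armijo inequality if $\omega$ is small compared with $\tau_1$. Hence $t\ge\gamma\tau_1\varepsilon$.

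Suppose next that piece $j$ is inactive. Set $b_i=B$ for $i\ne j$ and $b_j=-B'$, where $B'=B(\lambda_j^{-1}-1)$. For a fixed small $B_0$, choose $B\in(\gamma B_0,B_0]$ so that $\varepsilon\tau_0$ is an integer power of $\gamma$, where

$$\tau_0=\frac{d_j}{\varepsilon^2(B'+B/2)}.$$

Require $\omega\le\gamma B_0/4$. After $\omega$, fix a much smaller constant $\tau_2$, and take $\eta\ll\tau_2$. By (5.10), all $\tau\le\min\{\tau_0,\tau_2\}$ satisfy the Armijo inequality. So the selected length $t=\varepsilon\tau$ has either $\tau>\gamma\tau_2$ or $\tau_0\le\tau\le\tau_2$.

In the latter case, measure the new values of the pieces relative to $\max_if_i(x)$, in units of $\varepsilon^2\tau$. Piece $j$ has value at least $-B/2-O(\tau_2)$, and the others at most $-B+O(\tau_2)$. The correction in step 4 is too small to affect this. Thus piece $j$ becomes active with $y=O(\tau_2\varepsilon)$, and the first construction applies.

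Within two iterations we therefore force $|y|\ge\gamma\tau_2\varepsilon/4$. Since still $E=O(\eta\varepsilon)$, Lemma 5.5 applies when $\eta$ is small enough.

*Case 3: $p\le1$ and $k=0$.* On $\mathcal E$, infinitely many steps directly follow a null iteration. By (5.8), states with $|x|\le\eta\varepsilon$ and $\|G\|>\delta$, where $G=\operatorname{grad}f(x)$, occur infinitely often.

Take a unit eigenvector of $H$ with negative eigenvalue and nonpositive inner product with $G$, and tilt it slightly toward $-G$. This gives a unit vector $v$ with $\langle Hv,v\rangle\le-c$ and $\langle G,v\rangle\le-c|G|$. Write $G=\langle G,v\rangle v+A\xi$ with $A\ge0$ and a unit vector $\xi\perp v$. Prescribe $HP_0=-B\xi$ for a fixed small $B>0$.

Elements of the convex hull have the form $(1-\mu)G+\mu\varepsilon B(-\xi+O(\eta))$. Those not longer than $G$ have $\mu\varepsilon=O(|G|)$, and hence $\mu=O(\eta)$. They equal $\langle G,v\rangle v+A'\xi+O(\eta|G|)$, and the hull contains a vector of this form with $A'=0$. It follows that

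$$w=\langle G,v\rangle v+O(\sqrt\eta\,|G|).$$

After boundedly many null iterations, a step is taken with $g=v+O(\sqrt\eta)$. For a fixed small power $t_0$ of $\gamma$, we have $f(R_x(t_0g))\le f(\bar x)-ct_0^2$. This length satisfies the Armijo inequality, because $w=o(1)$. So $t\ge t_0$, and the next state is irregular. ∎

**Corollary 5.7.** *Let $\{f\le f(x_0)\}$ be compact and contain finitely many Clarke stationary points, with distinct function values. Suppose that each is a local minimizer or satisfies the hypotheses of Theorem 5.6. Then, with probability one, either an iterate equals a saddle with $k=0$, or the iterates converge to a local minimizer.*

*Proof.* All cluster points are stationary by Theorem 3.1, and they have the same function value. So the sequence converges, and Theorem 5.6 applies. ∎

Condition (iii) of Definition 2.1 cannot simply be dropped. Take $f=s^2-u^2+|z|$ on $\mathbb R^3$, with $p>1$ and $\delta_0\ge2\varepsilon_0$. Start at $(0,0,z_0)$, where $z_0$ is not a finite signed sum of powers of $\gamma$. Full iterations are null, and partial ones have $w=(0,0,\pm1)$. The iterates stay on the $z$-axis and converge almost surely to the saddle.

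Theorems 4.3 and 5.6 identify $\theta_\varepsilon=\theta_\delta^2$ as the threshold for the saddles of Definition 2.1. They leave open the boundary case $p=2$ and the case $p=1$ without the smallness condition. For the subclass $e=0$, they do not decide the range $2\le p\le5$.

## REFERENCES

[1] P. Bianchi, W. Hachem, and S. Schechtman, *Stochastic subgradient descent escapes active strict saddles on weakly convex functions*, Math. Oper. Res., 49 (2024).

[2] J. V. Burke, F. E. Curtis, A. S. Lewis, M. L. Overton, and L. E. A. Simões, *Gradient sampling methods for nonsmooth optimization*, arXiv:1804.11003, 2018.

[3] J. V. Burke, A. S. Lewis, and M. L. Overton, *A robust gradient sampling algorithm for nonsmooth, nonconvex optimization*, SIAM J. Optim., 15 (2005), pp. 751–779.

[4] D. Davis and D. Drusvyatskiy, *Proximal methods avoid active strict saddles of weakly convex functions*, Found. Comput. Math., 22 (2022), pp. 561–606.

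[5] D. Davis, D. Drusvyatskiy, and L. Jiang, *Subgradient methods near active manifolds: Saddle point avoidance, local convergence, and asymptotic normality*, preprint, 2021.

[6] D. Davis and L. Jiang, *A local nearly linearly convergent first-order method for nonsmooth functions with quadratic growth*, arXiv:2205.00064, 2022.

[7] B. Gebken, *Analyzing the speed of convergence in nonsmooth optimization via the Goldstein subdifferential with application to descent methods*, arXiv:2410.01382, 2024.

[8] E. S. Helou, S. A. Santos, and L. E. A. Simões, *On the local convergence analysis of the gradient sampling method for finite max-functions*, J. Optim. Theory Appl., 175 (2017), pp. 137–157.

[9] S. Hosseini and A. Uschmajew, *A Riemannian gradient sampling algorithm for nonsmooth optimization on manifolds*, SIAM J. Optim., 27 (2017), pp. 173–189.

[10] K. C. Kiwiel, *Convergence of the gradient sampling algorithm for nonsmooth nonconvex optimization*, SIAM J. Optim., 18 (2007), pp. 379–388.

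[11] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, and B. Recht, *First-order methods almost always avoid strict saddle points*, Math. Program., 176 (2019), pp. 311–337.

[12] S. Li and J. Hu, *Stochastic subgradient descent at sharply repulsive points: A bounded noise counterexample and Gaussian noise avoidance*, arXiv:2610.07777, 2026.

[13] D. Williams, *Probability with Martingales*, Cambridge University Press, Cambridge, 1991.
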